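# Accelerated Gradient Tracking by Step Sizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Yu and Jia analyzed gradient tracking for smooth, possibly nonconvex local losses whose average is strongly convex. Their bound is $O((\kappa^2+\kappa/(1-\sigma)^2)\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number and $\sigma$ is the contraction factor of the network. We keep their tracking recursion, with its random resets switched off, and change only the step sizes. Put $\tau=\log(2/(1-\sigma))/(1-\sigma)$. Under the same assumption, a periodic schedule needs $O(\tau\kappa^{0.787}\log(1/\varepsilon))$ iterations, which no constant step size can achieve. A second periodic schedule needs $O(\tau\sqrt\kappa\log(1/\varepsilon))$ iterations. This holds from every start if the average loss is quadratic, and locally if its gradient is differentiable at the minimizer. Switching between the schedules with a one-bit test gives global convergence, and gives the second rate asymptotically under that differentiability condition. The condition holds for almost every linear perturbation of any admissible problem. With several mixing rounds per iteration, the second rate matches the known communication lower bounds for fixed and time-varying networks, with no momentum and no factor $\log\kappa$.

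**Keywords:** decentralized optimization; gradient tracking; sum-of-nonconvex problems; step-size schedules; linear convergence

**MSC:** 90C25; 68W15

## 1. Introduction

Gradient tracking [1–3] lets the nodes of a network minimize the average of their losses at a linear rate. Zhang, Yu and Jia [4] use it to train fuzzy neural networks. Their Theorem 1 allows nonconvex local losses, provided that the average is strongly convex, and gives the complexity

$$O\Big(\Big(\kappa^2+\frac{\kappa}{(1-\sigma)^2}\Big)\log\frac1\varepsilon\Big).\tag{1}$$

Sharper analyses of gradient tracking exist under various assumptions [5–7]. However, with a constant step size the worst-case complexity is at least linear in $\kappa$, even when all losses coincide.

The usual remedy is momentum. For strongly convex local losses, the optimal number of communication rounds per digit of accuracy is of order $\sqrt{\kappa/(1-\sigma)}$ on fixed symmetric networks [8,9] and $\sqrt\kappa/(1-\sigma)$ on time-varying ones [10]. For nonconvex local losses, the best published bound in these parameters that we know is that of Mudag [11], which uses $O(\sqrt{\kappa/(1-\sigma)}\log(2\beta\kappa))$ rounds per digit on a fixed network. Here $\beta\ge1$ is the ratio of the local to the global smoothness constant. The factor $\log\beta$ is necessary. Yarmoshik and Klimenko [12] list the removal of $\log\kappa$, and the corresponding time-varying bound, as open questions.

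On a single machine, step sizes can replace momentum. Chebyshev steps are optimal for quadratics [13] and admit stable fractal orderings [14,15]. Silver steps give partial acceleration for all smooth convex functions [16,17]. Both schedules contain very long steps, which magnify the disagreement in a network. One can compensate by varying the amount of mixing between steps, as in [18], which leads to an inexact iteration of the kind studied in [19]. But mixing to accuracy $1/\mathrm{poly}(\kappa)$ after every step brings back the factor $\log\kappa$. Our main construction is a Chebyshev schedule that needs only a bounded number of accurate digits per step on average.

The contributions are as follows.

(i) Under the assumption of [4], a periodic schedule improves (1) in both $\kappa$ and $\sigma$, and makes the dependence on $\kappa$ sublinear. The network may change at every iteration (Theorem 1).

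(ii) A second periodic schedule has dependence $\sqrt\kappa$, with no factor $\log\kappa$. This is global for a quadratic average loss, and local when its gradient is differentiable at the minimizer. The local losses need only be smooth (Theorem 2).

(iii) A switching rule converges linearly from every start. It attains the rate in (ii) asymptotically under the same differentiability condition, hence for almost every linear perturbation of the problem (Theorem 3).

(iv) With several mixing rounds per iteration, the rate in (ii) matches the lower bounds of [8,10,12] (Corollary 1). This answers the questions of [12] for quadratic averages, and asymptotically for the problems in (iii). It does not answer them for worst-case nonquadratic averages.

Section 2 fixes notation and recalls two known results. Section 3 describes the update, and Section 4 constructs the schedules. Section 5 proves the convergence theorems, and Section 6 discusses their limits.

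## 2. Notations and Preliminaries

There are $T$ nodes, and node $t$ holds a loss $l_t:\mathbb R^N\to\mathbb R$. The problem is

$$\min_{w\in\mathbb R^N}L(w)=\frac1T\sum_{t=1}^Tl_t(w),$$

with minimizer $w^*$. The strong convexity and smoothness constants of $L$ are $\mu$ and $\mathcal L$, and $\kappa=\mathcal L/\mu$. The local smoothness constant is $\beta\mathcal L$. Dividing the losses by $\mathcal L$, **we take $\mathcal L=1$ throughout**.

The matrices $\mathbf w,\mathbf y\in\mathbb R^{T\times N}$ have the local vectors $w_t,y_t$ as rows, and $\nabla\mathbf l(\mathbf w)$ has rows $\nabla l_t(w_t)$. They carry the Frobenius norm. Bars denote averages of rows, and $\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/T$. The mixing matrices form an arbitrary sequence with

$$\mathbf M_k\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top\mathbf M_k=\mathbf 1^\top,\qquad \|\mathbf M_k-\mathbf 1\mathbf 1^\top/T\|_2\le\sigma<1.\tag{2}$$

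We write

$$\gamma=1-\sigma,\qquad \tau=\frac{\ln(2\beta/\gamma)}{\gamma},\qquad \rho=1+\sqrt2,\qquad \vartheta=\log_\rho2=0.7864\ldots$$

The exponent of $2$ in a positive integer $i$ is $\nu(i)$, and $\ln_+=\max\{0,\ln\}$. All constants hidden in $O(\cdot)$ are absolute.

**Fact 1** (interpolation [20]). *Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex $1$-smooth function if and only if, for all $i,j$,*

$$Q_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0.$$

**Fact 2** (silver steps [16], in the $s$-composable form of [17]). *Let $F$ be convex and $1$-smooth with a minimizer $X_*$. Let $c_i=1+\rho^{\nu(i)-1}$ and $X_i=X_{i-1}-c_i\nabla F(X_{i-1})$. For $n=2^j-1$ and $S=\sum_{i=1}^nc_i=\rho^j-1$,*

$$2S\,(F(X_n)-F(X_*))+S(S+1)\|\nabla F(X_n)\|^2+\|X_n-X_*\|^2\le\|X_0-X_*\|^2.$$

## 3. Decentralized Update Algorithm

Start from any $\mathbf w^0$ and $\mathbf y^0=\nabla\mathbf l(\mathbf w^0)$. Every method in this paper is the recursion

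$$\mathbf w^{k+1}=\mathbf M_k\mathbf w^k-\alpha_k\mathbf y^k,\qquad \mathbf y^{k+1}=\mathbf M_k\mathbf y^k+\nabla\mathbf l(\mathbf w^{k+1})-\nabla\mathbf l(\mathbf w^k),\tag{3}$$

with scalars $\alpha_k\ge0$ shared by all nodes. The iterations are grouped into stages.

**Algorithm 1** (stage $(h,\eta)$, where $h\ge0$ and $0<\eta\le1$)

1. Perform one iteration of (3) with $\alpha_k=h$.
2. Perform $\big\lceil\frac2\gamma\ln\frac{18(1+\beta h)}{\gamma\eta}\big\rceil$ iterations of (3) with $\alpha_k=0$.

The *cost* of the stage is $\ln(2(1+h)/\eta)$. A list of stages with total cost $c$ takes $O(\tau c)$ iterations.

**Remark 1.** Algorithm 1 of [4] also resets $\mathbf y^k$ to $\nabla\mathbf l(\mathbf w^k)$ with a fixed positive probability, while the proof in [4] treats only (3). The resets have to be switched off. They occur infinitely often almost surely, so if every $w_t^k\to w^*$, then $y_t^k\to\nabla l_t(w^*)$ along the reset times. Thus $\Pi\mathbf y^k$ cannot also tend to zero unless all local gradients vanish at $w^*$.

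## 4. Step-Size Schedules

### 4.1. The Silver Cycle

Let $r$ be the least integer with $\rho^r-1\ge32\kappa$, and put $\eta=2^{-12}\rho^{-5r}$. The *silver cycle* is the list of stages

$$(0,\eta),\ (c_1,\eta),\ \dots,\ (c_{2^r-1},\eta).$$

Since $2^r=O(\kappa^\vartheta)$, its cost is $O(\kappa^\vartheta\log2\kappa)$.

### 4.2. The Damped Chebyshev Cycle

We start from Chebyshev steps in a fractal order [14,15], given by a real Leja sequence [21]. Define

$$\varphi_0=\pi,\quad\varphi_1=\frac\pi2,\quad\varphi_{2m}=\frac{\varphi_m}2,\quad\varphi_{2m+1}=\pi-\frac{\varphi_m}2\ \ (m\ge1),\qquad h_m=\frac1{\sin^2(\varphi_m/2)}.$$

Then $h_m\ge1$, and $h_m\le2$ for odd $m$. If $M$ is a power of two, the first $M$ angles are $\pi l/M$ for $l=1,\dots,M$. The step with angle $\pi l/M$ is at most $(M/l)^2$. Comparison with an integral gives, for $R\ge1$,

$$\max_{m<M}h_m\le M^2,\qquad\sum_{m<M}\ln_+\frac{h_m}R\le\frac{2M}{\sqrt R}.\tag{4}$$

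For $\lambda\in[0,1]$, let $P_{a,b}(\lambda)=\prod_{a\le m<b}(1-h_m\lambda)$. Let $\psi_j$ be the $j$-fold iterate of $\lambda\mapsto4\lambda(1-\lambda)$. For $m\ge1$ we have $h_{2m}+h_{2m+1}=h_{2m}h_{2m+1}=4h_m$. Induction on $j$ gives

$$P_{m2^j,(m+1)2^j}=1-h_m\psi_j\quad(m\ge1),\qquad0\le\psi_j(\lambda)\le\min\{1,4^j\lambda\}.\tag{5}$$

Write $\lambda=\sin^2\phi$ and use (5) with $m=1$. We obtain

$$P_{0,2^s}=\cos^2\phi\prod_{j=1}^s\cos(2^j\phi)=\frac{\cos\phi\,\sin(2^{s+1}\phi)}{2^{s+1}\sin\phi},\qquad |P_{0,2^s}|\le\min\Big\{1,\frac1{2^{s+1}\sqrt\lambda}\Big\}.\tag{6}$$

These steps alone do not damp an error made in the middle of the list. We therefore insert short copies of the list into itself at every scale.

For $n\ge0$, put $s(n)=n-\lceil6\log_2(n+2)\rceil$. The *damping block* $\mathcal D_n$ consists of $n^2$ copies of $(h_0,\dots,h_{2^{s(n)}-1})$, and is empty if $s(n)<0$. Its length is at most $2^n/(n+2)^4$. Its polynomial $D_n$ is $P_{0,2^{s(n)}}^{\,n^2}$, or $1$ for an empty block, so $|D_n|\le1$.

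Let $K=2^r$ with $r\ge1$, and use the convention $\nu(0)=r$. Form the list

$$(u_0,\dots,u_{J-1})=(\mathcal D_{\nu(0)},h_0,\ \mathcal D_{\nu(1)},h_1,\ \dots,\ \mathcal D_{\nu(K-1)},h_{K-1}).$$

Call the displayed $h_a$ the *main steps*. For $0\le i\le J$, the *position* $a(i)$ is the number of main steps among $u_0,\dots,u_{i-1}$. Define

$$U_{i,k}(\lambda)=\prod_{i\le l<k}(1-u_l\lambda),\qquad A_b=\prod_{j\ge0:\,2^j\le b}\max\Big\{1,\frac{h_{\lfloor b/2^j\rfloor-1}}{(j+2)^4}\Big\},$$

$$B_i=A_{a(i)}\,2^{4(\nu(a(i))+1)^2}\quad(i<J),\qquad B_J=1.$$

We have $A_K=1$, because every index in its product is odd or zero. Also, at most $B_i$ indices share the position $a(i)$, so

$$\sum_{i:\,a(i)=a}B_i^{-1}\le1\qquad(0\le a\le K).\tag{7}$$

The next lemma says that the effect of an error on later gradients is summable, up to weights whose logarithms are bounded on average.

**Lemma 1.** *There is an absolute constant $C\ge1$ such that, for $0\le i\le k\le J$, $d=a(k)-a(i)$ and $\lambda\in[0,1]$,*

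$$|U_{i,k}|\le CB_iB_k(1+d)^{1/4},\qquad\lambda|U_{i,k}|\le\frac{CB_iB_k}{(1+d)^{3/2}},\qquad\lambda|U_{0,k}|\le\frac{CB_k^2}{K^{3/2}}.\tag{8}$$

*Moreover,*

$$J\le2K,\qquad\sum_{i<J}\ln(u_iB_i)=O(K),\qquad\max_{i<J}\ln(u_iB_i)=O(r^2).\tag{9}$$

**Proof.** *Step 1: the main steps.* Split the integer interval $[a,b)$ into maximal dyadic intervals $[m2^j,(m+1)2^j)$. If $m$ is zero or odd, the corresponding polynomial has modulus at most $1$, by (5) and (6). If $m\ge2$ is even, maximality forces $m=\lfloor b/2^j\rfloor-1$, and the modulus is at most $\max\{1,h_m\min\{1,4^j\lambda\}\}$. Hence, when $b-a<2^{n+1}$,

$$|P_{a,b}|\le A_b\Theta_n,\qquad\Theta_n(\lambda):=\prod_{j=0}^n\max\big\{1,(j+2)^4\min\{1,4^j\lambda\}\big\}.\tag{10}$$

The same splitting and (4) give $|P_{a,b}|\le4^{s^2}$ when $b\le2^s$. A segment of $\mathcal D_n$ consists of complete copies and at most two partial ones. Its polynomial therefore has modulus at most $2^{4n^2}$.

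*Step 2: damping.* We claim that, uniformly in $\lambda$,

$$\Theta_{n+2}|D_n|=O(2^{n/4}),\qquad\lambda\Theta_{n+2}|D_n|=O(2^{-3n/2}).\tag{11}$$

We always have $\Theta_{n+2}\le(n+4)^{4(n+3)}$. This settles the finitely many $n$ with $s(n)<0$. Now let $s=s(n)\ge0$.

If $\lambda\ge4^{-s}$, then (6) gives $|D_n|\le2^{-n^2}$, so $\Theta_{n+2}|D_n|=O(4^{-n})$.

If $\lambda<4^{-s}$, the $j$th factor of $\Theta_{n+2}$ can exceed $1$ only when $j>s-2\log_2(n+4)$. There are $O(\log(n+2))$ such factors, each at most $(n+4)^4$. Thus $\Theta_{n+2}\le\exp(O(\log^2(n+2)))$, while $\lambda\le4(n+2)^{12}4^{-n}$. This proves (11).

*Step 3: proof of (8).* Put $a=a(i)$ and $b=a(k)$. The polynomial $U_{i,k}$ is the product of $P_{a,b}$, the polynomials $D_{\nu(c)}$ for $a<c<b$, and the polynomials of segments of the blocks at positions $a$ and $b$. There is no block at position $K$.

If $d\le3$, Step 1 gives the first two bounds. Otherwise put $n=\lfloor\log_2d\rfloor-2$. At least $2^{n+1}$ integers lie strictly between $a$ and $b$, and one of them has $\nu(c)=n$. Hence $|U_{i,k}|\le B_iB_k\Theta_{n+2}|D_n|$. The first two bounds follow from (11), since $2^n\le1+d\le2^{n+3}$.

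For the third bound, if $a(k)=0$, then $|U_{0,k}|\le B_k$ and $B_k\ge K^{3/2}$. If $a(k)>0$, the product contains all of $\mathcal D_r$. Then $|U_{0,k}|\le B_k\Theta_{r+2}|D_r|$, and (11) applies again.

*Step 4: proof of (9).* At most $K2^{-n}$ positions $a<K$ have $\nu(a)=n$. Therefore $J\le K+K\sum_n(n+2)^{-4}\le2K$. Applying (4) with $R=1$ to the main list and to each copy gives $\sum_i\ln u_i\le2J$. The maximum in (9) follows from $u_i\le K^2$ and $A_b\le K^{2(r+1)}$.

Fix $n\le r$, and sum $\ln A_b$ over the multiples $b$ of $2^n$ in $[1,K]$, one level $j$ at a time.

- If $j\ge n$, each index $m<K2^{-j}$ occurs at most $2^{j-n}$ times. By (4), the contribution is at most $2K2^{-n}/(j+2)^2$.
- If $j<n$, there are $K2^{-n}$ distinct indices, all below $K$. By (4) with $R=4^n$, the contribution is at most $K2^{-n}(n\ln4+2)$.

The total is $O((n+1)^2K2^{-n})$. Since $A_0=1$,

$$\sum_i\ln B_i\le\sum_{n=0}^r\Big(1+\frac{2^n}{(n+2)^4}\Big)\,O\big((n+1)^2K2^{-n}\big)=O(K).\qquad\square$$

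Now let $K$ be the least power of two with $K\ge\max\{4\sqrt\kappa,(24C)^4\}$. Put

$$\Omega_i=u_iB_{i+1}\ \ (i<J),\qquad\Omega_J=1,\qquad\eta_i=\frac1{8C\,\Omega_{i+1}B_i^3}.\tag{12}$$

The *Chebyshev cycle* is the list of stages

$$\Big(0,\frac1{4K\Omega_0}\Big),\ (u_0,\eta_0),\ \dots,\ (u_{J-1},\eta_{J-1}).$$

By (9), its cost is $O(K)=O(\sqrt\kappa)$. Let $\Lambda=O(\sqrt\kappa)$ be the least integer such that this cost is at most $\Lambda\ln2$.

### 4.3. The Switching Rule

Put $q=\lceil\log_2(12\sqrt T\kappa)\rceil$.

**Algorithm 2.** Start with any common threshold $R>0$, and repeat the following *epoch*.

1. Run $2q$ Chebyshev cycles, followed by the stage $(0,\,2^{-2q\Lambda-q}/(4\kappa))$.
2. Node $t$ raises an alarm if $\|y_t\|>2^{-q}R/(2\kappa)$. Perform $\lceil\ln(2T)/\gamma\rceil$ further iterations with $\alpha_k=0$, forwarding the alarm bit with every message.
3. If there is no alarm, replace $R$ by $2^{-q}R$. Otherwise run $4q\Lambda+2$ silver cycles and replace $R$ by $2^{-2q\Lambda}R$.

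By (2), every entry of the product of the matrices used in step 2 is at least $1/(2T)$. An alarm therefore reaches every node, and all nodes choose the same step sizes.

## 5. Convergence Analysis

**Assumption 1.** *$L$ is $\mu$-strongly convex and $\mathcal L$-smooth. Each $l_t$ is $\beta\mathcal L$-smooth, with $\beta\ge1$, and need not be convex.*

**Remark 2.** The assumption of [4] is the case $\beta=1$. If all $l_t$ equal $(w_{(1)}^2+w_{(2)}^2/\kappa)/2$ on $\mathbb R^2$ and the nodes start together, then (3) is gradient descent. A constant step $\alpha$ then has convergence factor $\max\{|1-\alpha|,|1-\alpha/\kappa|\}\ge(\kappa-1)/(\kappa+1)$. So no constant step gives a bound sublinear in $\kappa$.

Define

$$E^k=\frac{\beta\|\Pi\mathbf w^k\|+\|\Pi\mathbf y^k\|}{\sqrt T},\qquad Z^k=\|\overline w^k-w^*\|+E^k.$$

The quantity $Z^k$ controls all three errors in Theorem 1 of [4]. We first reduce a stage to one inexact gradient step.

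**Lemma 2.** *Under Assumption 1, let $(x,E)$ and $(x^+,E^+)$ be the values of $(\overline w^k,E^k)$ before and after a stage $(h,\eta)$. Then*

$$x^+=x-h(\nabla L(x)+e),\qquad\|e\|\le E,\qquad E^+\le\eta\,(E+\|\nabla L(x)\|).\tag{13}$$

*This remains true if more iterations with $\alpha_k=0$ are appended.*

**Proof.** Averaging (3) gives $\overline w^{k+1}=\overline w^k-\alpha_k\overline y^k$ and $\overline y^k=\frac1T\sum_t\nabla l_t(w_t^k)$. Thus

$$\|\overline y^k-\nabla L(\overline w^k)\|\le E^k,\tag{14}$$

which proves the first two claims. By (2) and smoothness,

$$\|\Pi\mathbf w^{k+1}\|\le\sigma\|\Pi\mathbf w^k\|+\alpha_k\|\Pi\mathbf y^k\|,$$

$$\|\Pi\mathbf y^{k+1}\|\le\sigma\|\Pi\mathbf y^k\|+\beta\big(2\|\Pi\mathbf w^k\|+\alpha_k\|\Pi\mathbf y^k\|+\alpha_k\sqrt T\|\overline y^k\|\big).$$

Consequently,

$$E^{k+1}\le3(1+\beta\alpha_k)\big(E^k+\|\nabla L(\overline w^k)\|\big).\tag{15}$$

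The same two inequalities show that $n\ge1$ iterations with $\alpha_k=0$ multiply $E^k$ by at most $(1+2n)\sigma^{n-1}\le(6/\gamma)e^{-\gamma n/2}$. The choice of $n$ in Algorithm 1 gives the last claim in (13), as does any larger $n$. $\square$

By (14) and (15), one iteration multiplies $Z^k$ by $O(1+\beta\alpha_k)$ at most. Linear convergence at the ends of cycles or epochs therefore extends to all iterations, with the same rate.

**Theorem 1.** *Under Assumption 1 and (2), every silver cycle reduces $Z^k$ by at least one half. From any $\mathbf w^0$, repeating it gives $Z^k\le\varepsilon Z^0$, for $0<\varepsilon\le1/2$, after*

$$O\Big(\tau\kappa^\vartheta\log(2\kappa)\log\frac1\varepsilon\Big)=O\Big(\tau\kappa^{0.787}\log\frac1\varepsilon\Big)$$

*iterations.*

**Proof.** We add one coordinate to turn the inexact trajectory into an exact one. Take $r,\eta$ from Section 4.1, and put $n=2^r-1$, $P=\rho^r$ and $S=P-1$. Let $Z$ be the error at the start of the cycle. Let $(x_i,E_i)$, for $0\le i\le n$, be the values after its successive stages, and set

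$$\Delta=\max\{Z,\ \max_i\|x_i-w^*\|\}.$$

Induction in (13) gives $E_i\le2\eta\Delta\le\Delta$.

Put $f_i=L(x_i)$ and $g_i=\nabla L(x_i)+e_i$, where $e_i$ is the error in the step from $x_i$ and $e_n=0$. Add the triple $(x_*,g_*,f_*)=(w^*,0,L(w^*))$. With exact gradients, every $Q_{ij}$ would be nonnegative. The errors change its inner product by at most $4\eta\Delta^2$ and its last term by at most $12\eta\Delta^2$. Hence $Q_{ij}\ge-16\eta\Delta^2$.

Run the same steps on the scalar function $\lambda z^2/2$, with

$$\lambda=\frac1{2S},\qquad z_0=(2^{11}S^3\eta)^{1/2}\Delta,\qquad z_*=0.$$

Then $z_i\ge(1-\lambda S)z_0=z_0/2$. Since $c_i\ge1$, any two of $z_0,\dots,z_n,z_*$ differ by at least $\lambda z_0/2$. For these scalar triples and $i\ne j$,

$$Q_{ij}=\tfrac12\lambda(1-\lambda)(z_i-z_j)^2\ge\frac{\lambda^3z_0^2}{16}=16\eta\Delta^2.$$

The quantities $Q_{ij}$ add under direct sums. By Fact 1, the triples

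$$\big((x_i,z_i),\ (g_i,\lambda z_i),\ f_i+\lambda z_i^2/2\big)$$

come from a convex $1$-smooth function $F$. The points $X_i=(x_i,z_i)$ are its exact silver trajectory, and $X_*=(w^*,0)$ is a minimizer. The choice of $\eta$ gives

$$\|X_0-X_*\|^2\le Z^2+\frac{\Delta^2}{2P^2}.\tag{16}$$

By binary expansion, any prefix of $(c_1,\dots,c_n)$ consists of at most $r$ pieces of the form $(c_1,\dots,c_{2^j})$. Consider a piece that starts at distance $d$ from $X_*$. By Fact 2, its first $2^j-1$ steps end within distance $d$. Its last step moves by at most $\sqrt2d$: for $j\ge1$ use Fact 2 and $(1+\rho^{j-1})/(\rho^j-1)\le\sqrt2$, and for $j=0$ use smoothness. So each piece multiplies the distance by at most $\rho$, and $\|X_i-X_*\|\le P\|X_0-X_*\|$.

With (16), this gives $\Delta^2\le P^2Z^2+\Delta^2/2$. Thus $\Delta^2\le2P^2Z^2$ and $\|X_0-X_*\|^2\le2Z^2$. Strong convexity and Fact 2 now yield

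$$\|x_n-w^*\|^2\le2\kappa\,(F(X_n)-F(X_*))\le\frac{2\kappa Z^2}S\le\frac{Z^2}{16}.$$

Also $E_n\le2\eta\Delta\le Z/4$, so the error is halved. The iteration count follows from the cost of the cycle. $\square$

**Theorem 2.** *There is a number $\omega=\omega(\kappa)\in(0,1)$, with $\ln(1/\omega)=O(\log^22\kappa)$, for which the following holds. Suppose that Assumption 1 and (2) hold. Suppose also that, for some $\delta\in(0,\infty]$ and some symmetric $H$ with spectrum in $[1/\kappa,1]$,*

$$\|\nabla L(w)-H(w-w^*)\|\le\omega\|w-w^*\|\quad\text{whenever }\|w-w^*\|\le\delta.\tag{17}$$

*Then every Chebyshev cycle that starts with $Z^k\le\omega\delta$ reduces $Z^k$ by at least one half. From such a state, the error is reduced by a factor $\varepsilon\le1/2$ in*

$$O\Big(\tau\sqrt\kappa\log\frac1\varepsilon\Big)$$

*iterations. Condition (17) holds with $\delta=\infty$ if $L$ is quadratic, and with some $\delta>0$ if $\nabla L$ is differentiable at $w^*$.*

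**Proof.** For the last sentence, take $H=\nabla^2L(w^*)$, which is symmetric with spectrum in $[1/\kappa,1]$. Define

$$\Gamma=8CK\max_iB_i^2,\qquad\omega=\Big(24CK\,\Gamma\sum_{i<J}\Omega_i\Big)^{-1}.$$

By (9), $\ln(1/\omega)=O(\log^22\kappa)$.

Let $Z$ be the error at the start of the cycle, and let $(x_i,E_i)$, for $0\le i\le J$, be the values after its successive stages. The first stage gives $\Omega_0E_0\le Z/(4K)$. Put $v_i=x_i-w^*$ and $\xi_i=\nabla L(x_i)-Hv_i$. By (13),

$$v_k=U_{0,k}(H)v_0-\sum_{i<k}u_iU_{i+1,k}(H)(e_i+\xi_i),\qquad\|e_i\|\le E_i.\tag{18}$$

Define the accumulated errors

$$Y_k=\sum_{i\le k}\Omega_iE_i,\qquad\Xi_k=\sum_{i<k}\Omega_i\|\xi_i\|.$$

*Step 1: the network errors.* Apply $H$ to (18) and use (8). For every $m$,

$$\|Hv_m\|\le\frac{CB_m^2Z}{K^{3/2}}+CB_m\sum_{i<m}\frac{\Omega_i(E_i+\|\xi_i\|)}{(1+a(m)-a(i+1))^{3/2}}.$$

Divide by $B_m^3$ and sum over $m<k$. By (7) and $\sum_{d\ge0}(1+d)^{-3/2}<3$,

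$$\sum_{m<k}\frac{\|Hv_m\|}{B_m^3}\le\frac{2CZ}{\sqrt K}+3C(Y_k+\Xi_k).$$

On the other hand, (12) and (13) give

$$\Omega_{m+1}E_{m+1}\le\frac{E_m+\|\xi_m\|+\|Hv_m\|}{8CB_m^3}.$$

Summing, and using $C,B_m,\Omega_m\ge1$, we get

$$Y_k\le\frac Z{4K}+\frac Z{4\sqrt K}+\frac{Y_k+\Xi_k}2.$$

Therefore

$$Y_k\le K^{-1/2}Z+\Xi_k\qquad(0\le k\le J).\tag{19}$$

*Step 2: the nonlinear errors.* We prove by induction on $k$ that

$$\Xi_k\le\frac Z{24CK},\qquad\|v_k\|\le\Gamma Z.\tag{20}$$

This is clear for $k=0$. Suppose that it holds for all $i<k$. Since $\Gamma Z\le\Gamma\omega\delta\le\delta$, condition (17) gives $\|\xi_i\|\le\omega\Gamma Z$ for these $i$. This proves the first bound in (20). By (19), $Y_k+\Xi_k\le3Z$. Then (18) and the first bound in (8) give

$$\|v_k\|\le2CK^{1/4}B_k\,(B_0Z+Y_k+\Xi_k)\le\Gamma Z.$$

*Step 3: contraction.* On the spectrum of $H$, (6) gives $|U_{0,J}|\le|P_{0,K}|\le\sqrt\kappa/(2K)\le1/8$. Recall that $B_J=1$ and $E_J\le Y_J$. By (8) and (18)–(20),

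$$\|v_J\|+E_J\le\frac Z8+3CK^{1/4}\big(K^{-1/2}Z+2\Xi_J\big)\le\frac Z8+\frac Z8+\frac Z4=\frac Z2,$$

where we used $K^{1/4}\ge24C$. The cycle has cost $O(\sqrt\kappa)$, which gives the iteration count. $\square$

**Remark 3.** If $\nabla^2L$ is $\zeta$-Lipschitz, then (17) holds with $\delta=\omega/\zeta$. Given an upper bound $G$ on $\zeta Z^0$, one can run $O(\log^22\kappa+\ln_+G)$ silver cycles and use Chebyshev cycles afterwards. This predetermined schedule gives $Z^k\le\varepsilon Z^0$ after

$$O\Big(\tau\sqrt\kappa\log\frac1\varepsilon+\tau\kappa^{0.787}\log(2+G)\Big)$$

iterations. The next theorem needs no such information.

**Theorem 3.** *Under Assumption 1 and (2), run Algorithm 2 from any $\mathbf w^0$. For an absolute constant $c>0$, the following statements hold.*

*(a) In all cases, $\limsup_k(Z^k)^{1/k}\le\exp\big(-c/(\tau\kappa^\vartheta\log2\kappa)\big)$.*

*(b) If $\nabla L$ is differentiable at $w^*$, only finitely many alarms occur, and*

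$$\limsup_k\,(Z^k)^{1/k}\le\exp\Big(-\frac c{\tau\sqrt\kappa}\Big).$$

*(c) For Lebesgue-almost every $b\in\mathbb R^N$, the problem with losses $l_t(w)-\langle b,w\rangle$ satisfies the hypothesis of (b).*

**Proof.** Let $(Z,R)$ and $(Z',R')$ be the error and threshold at the start and end of an epoch. By (13), a stage multiplies the error by at most $2+h$, which is at most the exponential of its cost. So the error $\widetilde Z$ after the Chebyshev cycles satisfies $\widetilde Z\le2^{2q\Lambda}Z$. By Lemma 2, both at the test and at the end of step 2,

$$E^k\le\min\Big\{\widetilde Z,\ \frac{2^{-q}Z}{4\kappa}\Big\}.$$

The average $\overline w^k$ does not move between the end of the Chebyshev cycles and step 3.

If there is no alarm, (14) and strong convexity give, at the test,

$$\|\overline w^k-w^*\|\le\kappa(\|\overline y^k\|+E^k)\le2^{-q}(R/2+Z/4).$$

Hence $Z'\le2^{-q}(R+Z)/2$. If there is an alarm, Theorem 1 gives $Z'\le2\widetilde Z\cdot2^{-4q\Lambda-2}\le2^{-2q\Lambda}Z/2$. In both cases,

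$$\frac{Z'}{R'}\le\frac12\Big(1+\frac ZR\Big).$$

Thus $Z\le2R$ in all sufficiently late epochs.

An epoch without an alarm takes $O(q\tau\sqrt\kappa)$ iterations and halves $R$ exactly $q$ times. An epoch with an alarm takes $O(q\Lambda\tau\kappa^\vartheta\log2\kappa)$ iterations and halves $R$ exactly $2q\Lambda$ times. This proves (a).

For (b), take $\delta$ from Theorem 2. In all sufficiently late epochs, $Z\le2R\le\omega\delta$, so $\widetilde Z\le2^{1-2q}R$. At the test,

$$\|y_t\|\le\|\overline y^k\|+\|\Pi\mathbf y^k\|\le3\sqrt T\,\widetilde Z\le\frac{2^{-q}R}{2\kappa},$$

because $2^q\ge12\sqrt T\kappa$. No alarm occurs in these epochs, and the rate follows.

For (c), the Lipschitz map $\nabla L$ is differentiable outside a null set $\mathcal N$, by Rademacher's theorem. The perturbed minimizer solves $\nabla L(w)=b$. It lies in $\mathcal N$ only if $b\in\nabla L(\mathcal N)$, and this Lipschitz image is again a null set. $\square$

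**Corollary 1.** *In the setting of Theorem 2, allow several mixing rounds per iteration. Reducing the error by a factor $\varepsilon$ then takes $O(\sqrt\kappa\log(2\beta)\log(1/\varepsilon))$ gradient evaluations per node. The number of communication rounds is*

$$O\Big(\frac{\sqrt\kappa}{1-\sigma}\log(2\beta)\log\frac1\varepsilon\Big)$$

*for any sequence satisfying (2), and*

$$O\Big(\sqrt{\frac\kappa{1-\sigma}}\,\log(2\beta)\log\frac1\varepsilon\Big)$$

*for a fixed symmetric matrix. In the setting of Theorem 3(b), the same bounds hold from any start, up to additive terms that depend on the instance but not on $\varepsilon$.*

**Proof.** In (3), use the product of $\lceil1/\gamma\rceil$ consecutive matrices as one mixing matrix. For a fixed symmetric $\mathbf M$ with $\sigma>1/2$, use instead $\mathsf T_m(\mathbf M/\sigma)/\mathsf T_m(1/\sigma)$, where $\mathsf T_m$ is the Chebyshev polynomial of a suitable degree $m=O(\gamma^{-1/2})$, as in [8]. In both cases (2) holds with $1/2$ in place of $\sigma$, so $\tau=O(\log2\beta)$. Apply Theorems 2 and 3. $\square$

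**Remark 4.** For first-order methods whose iterates stay in the span of the information received, the worst-case lower bounds per digit are $\Omega(\sqrt\kappa)$ gradients and $\Omega(\sqrt{\kappa/(1-\sigma)})$ rounds on fixed networks [8], and $\Omega(\sqrt\kappa/(1-\sigma))$ rounds on time-varying networks [10]. For sufficiently large $\beta$ and $1/(1-\sigma)$, the last bound gains a factor $\log\beta$ [12]. All these bounds use quadratic losses in high dimension, where Theorem 2 is global and independent of the dimension. For quadratic averages, Corollary 1 is therefore optimal in both gradients and rounds when $\beta=O(1)$. Its time-varying round bound also has the optimal dependence on $\beta$.

## 6. Conclusions and Discussion

The tracking recursion analyzed in [4] can be accelerated by choosing its step sizes. Under the original assumption, the exponent of $\kappa$ falls from $2$ to below $0.787$, past the limit for constant steps. For quadratic averages the dependence is $\sqrt\kappa$ with no factor $\log\kappa$, even with nonconvex local losses on a changing network. The same rate holds asymptotically whenever $\nabla L$ is differentiable at the minimizer.

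There are three limitations. First, for worst-case nonquadratic averages, Theorem 1 is slower than momentum methods such as [11]. Second, Theorem 3(b) does not bound the time before the fast rate begins; Remark 3 gives such a bound only with a Lipschitz Hessian. Third, the constant in Lemma 1 is very large, so the results are complexity statements and we make no claim about practical performance.
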